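# Sharp Last-Iterate Rates for Random Projections and for Systems of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract :** We consider a solvable finite system of monotone equilibrium problems in a Hilbert space. At each step, one problem is drawn independently from a fixed distribution and its resolvent is applied. The resolvent parameters are fixed and no error bound is assumed. We determine, up to absolute constants, the mean squared residual of the $n$th iterate in the worst case over all dimensions, system sizes and distributions. Relative to the squared initial distance to the solution set, its order is $(\log n)^2/n$ for projections onto convex sets and, more generally, for 3-cyclically monotone bifunctions. The order is $1/n$ for projections onto affine subspaces, which covers the randomized Kaczmarz method, and $n^{-1/2}$ for general monotone bifunctions. The best earlier bounds known to us in the first two cases were $n^{-1/2}$ and about $n^{-3/4}$. For convex functions with $\beta$-Lipschitz gradients and a common minimizer, we deduce that the last iterate of stochastic gradient descent has expected error $O((\log n)^3/n)$ for every fixed step in $(0,2/\beta)$.

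**Keywords :** System of equilibrium problems; Resolvent; Random projections; Kaczmarz method; Last iterate

**2020 Mathematics Subject Classification :** 47H09, 47J25, 65F10, 90C25

## 1 Introduction

Throughout, $H$ is a real Hilbert space. The metric projection onto a nonempty closed convex set $C\subset H$ is written $P_C$, and $d(x,C)=\|x-P_Cx\|$. Let $C_1,\dots,C_N$ be such sets and let $F_i:C_i\times C_i\to\mathbb R$. The associated system of equilibrium problems asks for a point $x$ with

$$x\in C_i\quad\text{and}\quad F_i(x,y)\ge0\quad\forall y\in C_i,\qquad i=1,\dots,N. \tag{1.1}$$

Its solution set $\Theta$ is always assumed to be nonempty.

If all $F_i$ vanish, (1.1) is the convex feasibility problem. The choice $F_i(x,y)=\varphi(y)-\varphi(x)$ gives a minimization problem, and $F_i(x,y)=\langle Bx,y-x\rangle$ gives a variational inequality. With $B=I-S$, the latter describes the fixed points of a nonexpansive self-mapping $S$ of $C_i$.

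For $\lambda>0$, the *resolvent* $J^F_\lambda$ of a bifunction $F$ on $C$ sends $x\in H$ to the point $z\in C$ satisfying

$$\lambda F(z,y)\ge\langle x-z,y-z\rangle\quad\forall y\in C. \tag{1.2}$$

It is well defined under the usual conditions (A1)–(A4) of Section 2, which we impose on every bifunction. For $F=0$ it equals $P_C$.

**Definition 1.1.** *A bifunction $F$ on $C$ is called*

(1) monotone *if $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;*

(2) 3-cyclically monotone *if $F(x,y)+F(y,z)+F(z,x)\le0$ for all $x,y,z\in C$.*

The bifunctions $0$, $\varphi(y)-\varphi(x)$ and $\langle\nabla\varphi(x),y-x\rangle$, with $\varphi$ convex, are 3-cyclically monotone.

In 2010, Jaiboon [11] treated (1.1) on a common domain $C$, together with a fixed point problem and a variational inequality, by the scheme

$$\begin{cases}u_n=J^{F_N}_{r_{N,n}}\cdots J^{F_1}_{r_{1,n}}x_n,\\ x_{n+1}=\alpha_nP_C(Su_n-\lambda_nBSu_n)+\beta_nx_n+\gamma_nf(Sx_n),\end{cases}$$

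where $B$ is inverse-strongly monotone and $f$ is a contraction. A central step of that analysis is that the residual of each individual problem tends to zero. No rate is given, and every iteration visits the whole system. This raises the question of how well the current point can solve *all* the problems when they are visited one at a time, with a guarantee that does not deteriorate as $N$ grows.

The standard method for large systems samples the problems. Fix parameters $\lambda_i>0$ and a probability vector $(\pi_i)$, and put $T_i=J^{F_i}_{\lambda_i}$. Let $i_1,i_2,\dots$ be independent indices with law $(\pi_i)$, and define

$$x_0\in H,\qquad x_{n+1}=T_{i_{n+1}}x_n,\quad n\ge0. \tag{1.3}$$

We write $D=d(x_0,\Theta)$ and measure the quality of $x_n$ by

$$r_n^2=\mathbb E\sum_{i=1}^N\pi_i\|x_n-T_ix_n\|^2=\mathbb E\|x_{n+1}-x_n\|^2. \tag{1.4}$$

For projections, this is the mean squared distance from $x_n$ to the sets. It is elementary that $\sum_n r_n^2\le D^2$. However, $r_n$ need not decrease, so this gives no rate for a prescribed iterate.

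In 2009, Strohmer and Vershynin [15] proved linear convergence of (1.3) for hyperplanes, at a rate governed by a condition number. In continual learning, residuals such as (1.4) measure the forgetting of earlier tasks. In that setting, Evron et al. [8] obtained last-iterate bounds for random projections that depend on a regularity constant. For the cyclic order, Reich and Zalas [12] showed that the squared residual is $o(n^{-1})$ for subspaces and $o(n^{-1/2})$ for convex sets.

In 2025, Evron et al. [7] proved $r_n^2=O(D^2n^{-1/4})$ for random projections, with an absolute constant. Attia, Schliserman, Sherman and Koren [1] improved this to $O(D^2n^{-1/2})$. They analyzed stochastic gradient descent with step $\eta$ on $\beta$-smooth convex functions and obtained the exponent $1-\eta\beta/2$; see also [9]. Small steps thus give nearly the rate $1/n$, but projections correspond to $\eta\beta=1$. In 2026, Dereziński and Dong [5] reached an exponent of about $3/4$ for linear systems. The lower bounds known to us are of order $1/n$.

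In this paper we close these gaps. The following table gives the supremum of $r_n^2/D^2$ over all $H$, $N$, $(\pi_i)$, $x_0$ and all systems in the class, up to absolute constants and for large $n$.

| Class | Exact order | Proved in |
|---|---|---|
| Projections onto closed affine subspaces | $1/n$ | Theorem 3.5 |
| Projections onto closed convex sets, or 3-cyclically monotone bifunctions | $(\log n)^2/n$ | Theorems 3.3 and 3.4 |
| Monotone bifunctions | $1/\sqrt n$ | Theorem 3.6 |

The middle line is the main result. It shows that the correct exponent for convex sets is $1$, and that the rate $O(1/n)$ nevertheless fails, by exactly two logarithms.

Several of our tools are borrowed. Driving two trajectories with the same indices is familiar from stability analysis [10]. The leave-one-out sums in Theorem 3.5 are those of the jackknife [6]. Building convex sets from prescribed projections is the interpolation technique of [16], and the last step of Corollary 3.7 is the averaging argument of Shamir and Zhang [14].

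## 2 Preliminaries

For a nonempty closed convex set $C$ and $z\in C$, we have

$$z=P_Cx\iff\langle x-z,z-y\rangle\ge0\quad\forall y\in C. \tag{2.1}$$

The standing conditions on a bifunction $F:C\times C\to\mathbb R$ are:

(A1) $F$ vanishes on the diagonal;

(A2) $F$ is monotone;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ whenever $x,y,z\in C$;

(A4) each function $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [3, 4] *Under (A1)–(A4), (1.2) has a unique solution for every $x\in H$. The mapping $J=J^F_\lambda$ is firmly nonexpansive, that is,*

$$\|Jx-Jy\|^2\le\|x-y\|^2-\|(x-Jx)-(y-Jy)\|^2\quad\forall x,y\in H.$$

*Its fixed points are the solutions of the equilibrium problem for $F$, and they form a closed convex set.*

**Lemma 2.2.** (See [2, Theorem 18.15].) *If $\phi:H\to\mathbb R$ is convex and has a $\theta$-Lipschitz gradient, then*

$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac1{2\theta}\|\nabla\phi(x)-\nabla\phi(y)\|^2\quad\forall x,y\in H.$$

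**Lemma 2.3.** [13] *For $\lambda\ge0$ and $y_1,\dots,y_m\in H$, the matrix $\big(\exp(-\lambda\|y_j-y_k\|^2)\big)_{j,k}$ is positive semidefinite.*

## 3 Main Results

It is convenient to run (1.3) with arbitrary mappings $T_i:H\to H$ that have a common fixed point $p$. We then put $D=\|x_0-p\|$ and keep the notation (1.4). For resolvents we take $p=P_\Theta x_0$, so the two meanings of $D$ agree.

We use two conditions, each required for all $i$ and all $x,y\in H$, with constants $\nu,K>0$:

(H1) $\|T_ix-T_iy\|^2\le\|x-y\|^2-\nu\|(x-T_ix)-(y-T_iy)\|^2$;

(H2) $\|T_iy-x\|^2\le\|y-x\|^2+K\big(\|x-p\|^2-\|T_ix-p\|^2\big)$.

Resolvents satisfy (H1) with $\nu=1$. Put $\delta_n=\mathbb E\|x_n-p\|^2-\mathbb E\|x_{n+1}-p\|^2$. Taking $y=p$ in (H1) gives

$$\nu r_n^2\le\delta_n,\qquad\sum_{n\ge0}\delta_n\le D^2. \tag{3.1}$$

Two lemmas prepare the upper bounds.

**Lemma 3.1.** *The resolvent $J=J^F_\lambda$ of a 3-cyclically monotone bifunction satisfies (H2) with $K=1$, for each of its fixed points $p$.*

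**Proof.** Write $u=Jx$, $v=Jy$, $a=x-u$ and $b=y-v$. From (1.2) and $F(p,v)\ge0$,

$$\langle b,u-v\rangle+\langle a,p-u\rangle\le\lambda\big(F(v,u)+F(u,p)+F(p,v)\big)\le0.$$

Therefore

$$\begin{aligned}\|v-x\|^2-\|y-x\|^2&=2\langle b,u-v\rangle+2\langle b,a\rangle-\|b\|^2\\&\le2\langle a,u-p\rangle+\|a\|^2=\|x-p\|^2-\|u-p\|^2.\qquad\square\end{aligned}$$

**Lemma 3.2.** *Under (H1), for all integers $m\ge0$ and $h\ge1$,*

$$\nu\sum_{k\ge m}(r_{k+h}-r_k)^2\le\mathbb E\|x_{m+h}-x_m\|^2. \tag{3.2}$$

*If (H2) also holds, the right-hand side is at most $Kh\delta_m$.*

**Proof.** Set $y_m=x_m$ and $y_{k+1}=T_{i_{k+h+1}}y_k$ for $k\ge m$. Then $(y_k,y_{k+1})$ has the same law as $(x_k,x_{k+1})$. The same mapping sends $y_k$ to $y_{k+1}$ and $x_{k+h}$ to $x_{k+h+1}$. Hence (H1) and the triangle inequality in $L^2$ give

$$\begin{aligned}&\mathbb E\|x_{k+h}-y_k\|^2-\mathbb E\|x_{k+h+1}-y_{k+1}\|^2\\&\qquad\ge\nu\,\mathbb E\|(x_{k+h}-x_{k+h+1})-(y_k-y_{k+1})\|^2\ge\nu(r_{k+h}-r_k)^2.\end{aligned}$$

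Summing over $k\ge m$ proves (3.2).

For $k\ge m$, the index $i_{k+1}$ is independent of $x_m$. So (H2), with $y=x_k$ and $x=x_m$, yields

$$\mathbb E\|x_{k+1}-x_m\|^2\le\mathbb E\|x_k-x_m\|^2+K\delta_m.$$

Adding these inequalities for $m\le k<m+h$ gives the second assertion. $\square$

**Theorem 3.3.** *Assume (H1) and (H2). Then, for every $n\ge0$,*

$$r_n^2\le\frac{D^2}{\nu(n+1)}\Big(1+\frac{\sqrt K}{2}\lceil\log_2(n+1)\rceil\Big)^2.$$

*This applies with $\nu=K=1$ to every solvable system of 3-cyclically monotone bifunctions satisfying (A1)–(A4). In particular, it applies to projections onto closed convex sets with a common point.*

**Proof.** By (3.1), some $m\le n$ satisfies $\delta_m\le D^2/(n+1)$. Put

$$a_j=2^{-j}\sum_{k=n}^{n+2^j-1}r_k,$$

so that $a_0=r_n$. By the Cauchy–Schwarz inequality and Lemma 3.2 with $h=2^j$,

$$|a_{j+1}-a_j|=2^{-j-1}\Big|\sum_{k=n}^{n+2^j-1}(r_{k+2^j}-r_k)\Big|\le\frac12\sqrt{\frac{K\delta_m}{\nu}}.$$

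For $\ell=\lceil\log_2(n+1)\rceil$, (3.1) gives $a_\ell^2\le D^2/(\nu2^\ell)\le D^2/(\nu(n+1))$. The bound now follows from $r_n\le a_\ell+\sum_{j<\ell}|a_{j+1}-a_j|$. The last assertions follow from Lemmas 2.1 and 3.1. $\square$

We next show that both logarithms are necessary.

**Theorem 3.4.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, there exist a Euclidean space, $n^2$ convex polytopes in it with a common point, and a starting point $x_0$ outside their intersection, such that uniformly sampled projections satisfy*

$$r_{n-1}^2\ge c\,\frac{(\log n)^2}{n}\,D^2.$$

**Proof.** Throughout, $n$ is large and the constants in $O(\cdot)$ are absolute. A *word* is a sequence $v=(v_1,\dots,v_s)$ of distinct letters from $\{1,\dots,n^2\}$, with $0\le s\le n$. For $s\ge1$, let $v^-$ be $v$ with its last letter removed.

**Step 1.** It suffices to find vectors $X(v)$ and $p$ in a Hilbert space such that:

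(a) $\langle X(v^-)-X(v),X(v)-X(v')\rangle\ge0$ whenever $v$ and $v'$ are nonempty and have the same last letter;

(b) $\langle X(v^-)-X(v),X(v)-p\rangle\ge0$ for every nonempty $v$;

(c) $\|X(\emptyset)-p\|^2=O(n)$, and $\|X(v^-)-X(v)\|\ge\frac1{10}\log n$ whenever $v$ has length $n$.

Indeed, work in the span of these finitely many vectors. Let $C_i$ be the convex hull of $p$ and of all $X(v)$ with $v$ ending in $i$. By (a), (b) and (2.1), $P_{C_i}X(v^-)=X(v)$ whenever $v$ ends in $i$.

Start at $x_0=X(\emptyset)$. The indices $i_1,\dots,i_n$ are distinct with probability at least $1-\binom n2/n^2\ge\frac12$. On that event, $x_s=X(i_1,\dots,i_s)$ for all $s\le n$. Thus (c) gives $r_{n-1}^2\ge(\log n)^2/200$ and $0<D^2=O(n)$, as required.

We now fix notation. Put

$$\sigma_s=n-s+n^{9/10}\in[n^{9/10},2n],\qquad0\le s\le n.$$

Consider words $v,v'$ as in (a), of lengths $s,t$, and write

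$$\sigma=\sigma_s,\qquad\tau=\sigma_t,\qquad w=\tau/\sigma,\qquad h=|s-t|=|\sigma-\tau|.$$

Let $m$ be the number of letters that occur in exactly one of the two words. Then $m\ge h$. For a vector-valued function $X$ of words, set

$$[X]=\langle X(v^-)-X(v),X(v)-X(v')\rangle,\qquad[X]_0=\langle X(v^-)-X(v),X(v)\rangle.$$

Both expressions are additive over orthogonal direct sums. We also use $\log_+w=\max\{\log w,0\}$ and

$$\psi(w)=\begin{cases}\frac12(w^2-1),&w\le1,\\ \frac12(1-w^{-2}),&w\ge1,\end{cases}\qquad\chi(w)=\Big(\frac{w-1}{\max\{w,1\}}\Big)^2.$$

The function $X$ will have five components. The component $U$ makes the long steps, but violates (a) when $w>1$. The component $Y$ repairs this for large $w$, and $Z$ repairs it for the remaining $w$. The component $V$ cancels the terms linear in $w-1$, and $R$ absorbs all errors.

Extend each word to the left by putting $v_j=j$ for $j\le0$. Let $(\mathbf e_j)$ be the standard basis of $\ell^2(\mathbb Z)$. We call $j$ the *age* of the letter $v_{s-j}$.

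**Step 2.** *The component $R$.* For $0<q<1$, define

$$R_q(v)=\sum_{j\ge0}q^j\mathbf e_{v_{s-j}}.$$

Then $\|R_q(v)\|^2=1/(1-q^2)$ for every word, and $R_q(v)=\mathbf e_{v_s}+qR_q(v^-)$. Hence

$$R_q(v^-)-R_q(v)=\frac{1-q}qR_q(v)-\frac1q\mathbf e_{v_s}.$$

Since $R_q(v)-R_q(v')$ is orthogonal to $\mathbf e_{v_s}$, we obtain

$$[R_q]=\frac{1-q}{2q}\|R_q(v)-R_q(v')\|^2,\qquad[R_q]_0=-\frac1{1+q}.$$

From now on, let $q=1-n^{-1/2}$, and put

$$R=R_{1-1/n}\oplus R_q,\qquad\mu=\|R_q(v)-R_q(v')\|^2,\qquad\varepsilon=\frac mn+\frac\mu{\sqrt n}.$$

A letter occurring in only one of the two words has age at most $n-1$ there. Its coefficient in $R_{1-1/n}$ is therefore at least $1/e$. As $2e^2<15$,

$$[R]\ge\varepsilon/15,\qquad[R]_0\ge-2,\qquad\|R(\emptyset)\|^2=O(n). \tag{3.3}$$

**Step 3.** *The components $U$ and $V$.* Both have the form

$$\Phi(v)=\sum_{j\ge0}b_s(j)\,\mathbf e_{v_{s-j}},\qquad b_s(y)=\gamma_s\max\{1-y/L_s,\,0\}\quad(y\ge0),$$

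with the parameters

$$\begin{aligned}U:&\quad\gamma_s=\log(4n/\sigma_s),&&L_s=\sqrt n\,\gamma_s,\\ V:&\quad\gamma_s=1,&&L_s=\sqrt n\,(n/\sigma_s)^2.\end{aligned}$$

Put $\eta_s=\gamma_s/L_s$. In both cases, for large $n$,

$$\eta_s\le\eta_{s-1}\le4n^{-1/2},\qquad L_{s-1}\le L_s\le L_{s-1}+1,\qquad L_s\le n^{7/10},$$

and $\|b_s-b_{s-1}\|_\infty\le2n^{-9/10}$. We have

$$\Phi(v^-)-\Phi(v)=-\gamma_s\mathbf e_{v_s}+\sum_{j\ge1}c_j\mathbf e_{v_{s-j}},$$

where

$$c_j=b_{s-1}(j-1)-b_s(j)=\eta_{s-1}(L_{s-1}+1-j)_+-\eta_s(L_s-j)_+.$$

The inequalities above show that $(c_j)$ is nonnegative and nonincreasing. In particular,

$$[\Phi]_0\ge-\gamma_s^2,\qquad\|\Phi(v^-)-\Phi(v)\|\ge\gamma_s,\qquad\|\Phi(\emptyset)\|^2=O(n). \tag{3.4}$$

Those letters of positive age in $v$ that also occur in $v'$ have distinct positive ages there. Since $b_t$ is nonnegative and nonincreasing, the rearrangement inequality gives

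$$[\Phi]\ge\gamma_s(\gamma_t-\gamma_s)+\sum_{j\ge1}c_jf(j),\qquad f=b_s-b_t.$$

Here $\|f\|_\infty\le2hn^{-9/10}$. The function $f$ consists of at most two linear pieces followed by zero, so its total variation is at most $4\|f\|_\infty$. Split

$$c_j=\big(b_s(j-1)-b_s(j)\big)+\big(b_{s-1}(j-1)-b_s(j-1)\big).$$

The first part contributes

$$\eta_s\int_0^{L_s}f(\lceil y\rceil)\,dy=\eta_s\int_0^{L_s}f(y)\,dy+O(\eta_s\|f\|_\infty).$$

The second part is nonzero for at most $L_s+1$ indices, so it contributes $O(n^{-1/5}\|f\|_\infty)$. Both errors are $O(h/n)$, and hence $O(\varepsilon)$. Evaluating the integral, we find

$$[\Phi]\ge-\frac{\gamma_s^2}2-O(\varepsilon)+\gamma_s\gamma_t\cdot\begin{cases}L_s/(2L_t),&t\ge s,\\ 1-L_t/(2L_s),&t\le s.\end{cases}$$

For $U$ we have $L_s/L_t=\gamma_s/\gamma_t$ and $\gamma_s-\gamma_t=\log w$. For $V$ we have $L_s/L_t=w^2$. Since $t\le s$ means $w\ge1$, it follows that

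$$[U]\ge-\tfrac12(\log_+w)^2-O(\varepsilon),\qquad[V]\ge\psi(w)-O(\varepsilon). \tag{3.5}$$

**Step 4.** *The component $Z$.* We construct $Z$ with

$$[Z]\ge\tfrac18\chi(w)-\tfrac14\psi(w)-O(\varepsilon),\qquad[Z]_0=O(1),\qquad\|Z(\emptyset)\|^2=O(n). \tag{3.6}$$

Define

$$W(v)=\sum_{j=1}^s\mathbf e_{v_j}-R_{q^2}(v).$$

Its increment is

$$\zeta:=W(v)-W(v^-)=(1-q^2)R_{q^2}(v^-)=\frac{1-q^2}{q^2}\big(R_{q^2}(v)-\mathbf e_{v_s}\big).$$

Thus $\alpha:=6\|\zeta\|^2=O(n^{-1/2})$. Write $W(v)-W(v')=\omega-\rho$, where

$$\omega=\sum_{j=1}^s\mathbf e_{v_j}-\sum_{j=1}^t\mathbf e_{v'_j},\qquad\rho=R_{q^2}(v)-R_{q^2}(v').$$

The coordinates of $R_{q^2}$ are the squares of those of $R_q$, which lie in $[0,1]$. Hence $\|\rho\|^2\le4\mu$, while $\|\omega\|^2=m$. The number $d:=6\|W(v)-W(v')\|^2$ therefore satisfies

$$3m-24\mu\le d\le12m+48\mu. \tag{3.7}$$

The inner product $\langle R_{q^2}(v),\omega\rangle$ is the sum of the squared coordinates of $R_q(v)$ over the letters absent from $v'$. So it lies in $[0,\mu]$. Also, $\langle R_{q^2}(v),\rho\rangle=\frac12\|\rho\|^2\le2\mu$. Both $\omega$ and $\rho$ are orthogonal to $\mathbf e_{v_s}$. Consequently $\langle\zeta,\omega-\rho\rangle=O(\mu/\sqrt n)$, and

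$$6\|W(v^-)-W(v')\|^2=d+\alpha+O(\varepsilon). \tag{3.8}$$

Now let

$$\Gamma(a,b,c)=\frac{ab}{a+b+c}=\int_0^\infty(ae^{-\lambda a})(be^{-\lambda b})e^{-\lambda c}\,d\lambda.$$

By Lemma 2.3, there are vectors $Z(v)$ such that, for any two words $v,v'$ of lengths $s,t$,

$$\langle Z(v),Z(v')\rangle=\Gamma\big(\sigma_s,\sigma_t,6\|W(v)-W(v')\|^2\big).$$

In particular, $\|Z(\emptyset)\|^2=\sigma_0/2$. On the nonnegative octant without the origin, the derivatives of $\Gamma$ of order $j\le3$ are $O((a+b+c)^{1-j})$.

Return to the pair $v,v'$ in (a), and put

$$\Psi(b,c)=\Gamma(\sigma+1,b,c+\alpha)-\Gamma(\sigma,b,c).$$

Then $[Z]_0=\Psi(\sigma,0)=O(1)$, and (3.8) gives

$$[Z]=\Psi(\sigma,0)-\Psi(\tau,d)+O(\varepsilon).$$

We have

$$\Psi(b,c)=\int_0^1(\partial_1\Gamma+\alpha\,\partial_3\Gamma)(\sigma+\theta,b,c+\theta\alpha)\,d\theta.$$

So the gradient of $\Psi(b,c)-\partial_1\Gamma(\sigma,b,c)$ with respect to $(b,c)$ is $O(\sigma^{-2}+\alpha/\sigma)=O(n^{-7/5})$. By (3.7), $n^{-7/5}(h+d)=O(\varepsilon)$. Thus

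$$[Z]=\partial_1\Gamma(\sigma,\sigma,0)-\partial_1\Gamma(\sigma,\tau,d)+O(\varepsilon).$$

Replacing $d$ by $d+24\mu$ costs $O(\mu/\sigma)=O(\varepsilon)$, and $d+24\mu\ge3h$ by (3.7). Since $\partial_1\Gamma=b(b+c)/(a+b+c)^2$, we arrive at

$$[Z]=\frac14-\frac{wy}{(1+y)^2}+O(\varepsilon),\qquad y:=\frac{\tau+d+24\mu}{\sigma}\ge w+3|w-1|.$$

If $w\le1$, the main term is at least

$$\frac{1-w}4=\frac18\chi(w)-\frac14\psi(w).$$

If $w\ge1$, put $x=w-1$ and $z=y-1\ge4x$. The main term then equals

$$\frac{z(z-4x)-4x}{4(2+z)^2}\ge-\frac x{4w^2}=\frac18\chi(w)-\frac14\psi(w).$$

This proves (3.6).

**Step 5.** *The component $Y$.* Define a smooth curve in $L^2(0,\infty)$ by

$$Y(a)(\lambda)=\pi^{-1/4}a^{3/4}\lambda^{-1/4}(1-4\lambda a)e^{-\lambda a},\qquad a>0.$$

A change of variables gives $\|Y^{(j)}(a)\|=a^{1/2-j}\|Y^{(j)}(1)\|$. Direct integration gives

$$\langle Y(a),Y(b)\rangle=\frac{(ab)^{3/4}}{(a+b)^{1/2}}\Big(\frac{12ab}{(a+b)^2}-1\Big).$$

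By homogeneity, $\langle Y'(a),Y(a)-Y(b)\rangle=G(b/a)$ for a smooth function $G$ on $(0,\infty)$. We have $G(1)=0$ and $G'(1)=-g$, where $g=\|Y'(1)\|^2$. The explicit formula shows that $G$ is bounded near $0$ and that

$$G(u)\sim\tfrac34u^{1/4}\quad\text{as }u\to\infty. \tag{3.9}$$

For $b\ge n^{9/10}$, the bounds on $Y'$ and $Y''$ yield

$$\langle Y(\sigma+1)-Y(\sigma),Y(\sigma)-Y(b)\rangle=G(b/\sigma)+O\big(n^{-9/5}|b-\sigma|\big). \tag{3.10}$$

We regard $Y$ as the function $v\mapsto Y(\sigma_s)$ of words. Then $[Y]=G(w)+O(\varepsilon)$.

Consider the function $G(w)+g\psi(w)-\frac12(\log_+w)^2$. It is $O((w-1)^2)$ near $w=1$, because $\psi(w)=w-1+O((w-1)^2)$ there. It is bounded on bounded subsets of $(0,\infty)$, and it is positive for large $w$ by (3.9). Hence there is an absolute constant $A_1>0$ such that

$$G(w)+g\psi(w)-\tfrac12(\log_+w)^2\ge-A_1\chi(w)\quad\forall w>0. \tag{3.11}$$

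**Step 6.** *Verification of (a)–(c).* With absolute constants $A_2,A_3\ge2$ still to be chosen, put

$$X=U\oplus Y\oplus\sqrt{8A_1}\,Z\oplus\sqrt{2A_1+g}\,V\oplus\sqrt{A_2}\,R,\qquad p=0\oplus Y(A_3n)\oplus0\oplus0\oplus0.$$

By (3.3), (3.5), (3.6) and (3.10),

$$[X]\ge G(w)+g\psi(w)-\tfrac12(\log_+w)^2+A_1\chi(w)+\frac{A_2}{15}\,\varepsilon-O(\varepsilon).$$

The constant in $O(\varepsilon)$ does not depend on $A_2$. In view of (3.11), a large $A_2$ gives (a).

Fix this $A_2$ and put $u=n/\sigma\ge\frac12$. By (3.3), (3.4), (3.6) and (3.10),

$$\langle X(v^-)-X(v),X(v)-p\rangle\ge G(A_3u)-(\log4u)^2-O(1)-O(A_3n^{-4/5}),$$

with implied constants independent of $A_3$. By (3.9), we can fix $A_3$ so that the first three terms add up to at least $1$ for all $u\ge\frac12$. Then (b) holds for large $n$.

Finally, every component of $X(\emptyset)$ and of $p$ has squared norm $O(n)$. For a word of length $n$, (3.4) applied to $U$ gives $\|X(v^-)-X(v)\|\ge\log(4n^{1/10})$. This proves (c) and the theorem. $\square$

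For affine subspaces the logarithms disappear.

**Theorem 3.5.** *Let $T_1,\dots,T_N$ be firmly nonexpansive affine mappings with self-adjoint linear parts and a common fixed point, for example projections onto intersecting closed affine subspaces. Then*

$$r_n^2\le\frac{2D^2}{n+1}\quad\forall n\ge0.$$

*For every $n$, there are two subspaces, a distribution and a starting point for which $r_n^2\ge D^2/(e(n+1))>0$.*

**Proof.** Translate so that $p=0$. Then $T_i=I-Q_i$, where $Q_i$ is self-adjoint and $\|Q_iy\|^2\le\langle Q_iy,y\rangle$ for all $y$.

For $1\le j\le n$, let $x_n^{(j)}$ be obtained from $x_0$ by applying $T_{i_1},\dots,T_{i_n}$ with the $j$th mapping omitted. It has the same law as $x_{n-1}$. Put

$$u_n=\sum_{j=1}^n\big(x_n-x_n^{(j)}\big),\qquad u_0=0.$$

With $Q=Q_{i_{n+1}}$, linearity gives $u_{n+1}=u_n-Q(u_n+x_n)$. Hence

$$\begin{aligned}\|u_{n+1}\|^2-\|u_n\|^2&\le\langle Q(u_n+x_n),x_n-u_n\rangle=\langle Qx_n,x_n\rangle-\langle Qu_n,u_n\rangle\\&\le\langle Qx_n,x_n\rangle\le\|x_n\|^2-\|x_{n+1}\|^2.\end{aligned}$$

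It follows that $\|u_n\|^2+\|x_n\|^2\le D^2$. Nonexpansiveness gives $\|x_n-x_n^{(j)}\|\le\|x_j-x_{j-1}\|$, and the squares of these numbers add up to at most $D^2$. Therefore

$$\sum_{j=1}^n\big(\|x_n^{(j)}\|^2-\|x_n\|^2\big)=\sum_{j=1}^n\|x_n-x_n^{(j)}\|^2-2\langle x_n,u_n\rangle\le2D^2.$$

The expectation of the left-hand side is $n\delta_{n-1}$. The upper bound now follows from (3.1).

For the lower bound, take $H=\mathbb R$, $C_1=\{0\}$, $C_2=\mathbb R$, $x_0=1$ and $\pi_1=1/(n+1)$. Then $r_n^2=\pi_1(1-\pi_1)^n\ge1/(e(n+1))$. $\square$

In particular, consider the randomized Kaczmarz method for a consistent system $Ax=b$, with rows sampled in proportion to their squared norms. Theorem 3.5 gives

$$\mathbb E\|Ax_n-b\|^2\le\frac{2\|A\|_F^2\,D^2}{n+1}.$$

Without cyclic monotonicity the exponent is halved, even for linear problems.

**Theorem 3.6.** *For every solvable system satisfying (A1)–(A4),*

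$$r_n^2\le\frac{2D^2}{\sqrt{n+1}}\quad\forall n\ge0.$$

*For every $n\ge1$, there are two monotone linear variational inequalities on $\mathbb R^{n+2}$ and a starting point for which uniform sampling gives $r_n^2\ge D^2/(8\sqrt n)>0$.*

**Proof.** Choose $m\le n$ with $r_m^2\le D^2/(n+1)$. Lemma 3.2 with $h=1$ gives $\sum_{k\ge n}(r_{k+1}-r_k)^2\le r_m^2$. Since $r_k\to0$,

$$r_n^2=\sum_{k\ge n}(r_k-r_{k+1})(r_k+r_{k+1})\le r_m\cdot2D.$$

This is the upper bound.

For the example, write $z=(z_{-1},z_0,\dots,z_n)$ and define

$$S_\pm z=(\pm z_0,z_1,\dots,z_n,0),\qquad T_\pm=\tfrac12(I+S_\pm).$$

The mappings $S_\pm$ are nonexpansive and nilpotent. So $T_\pm$ are firmly nonexpansive and invertible, and their only fixed point is $0$. Thus $B_\pm=T_\pm^{-1}-I$ are monotone, and $T_\pm$ are the resolvents of $\langle B_\pm x,y-x\rangle$ with parameter $1$.

Start from $z_{-1}=0$ and $z_j=2^{-n}\binom nj$ for $0\le j\le n$. Then

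$$D^2=4^{-n}\binom{2n}n\ge\frac1{2\sqrt n}.$$

The coordinates with index $j\ge0$ evolve independently of the signs, and coordinate $0$ of $x_n$ equals $\sum_j2^{-n}\binom njz_j=D^2$. Coordinate $-1$ of $x_{n+1}-x_n$ is therefore $\frac12(\pm D^2-(x_n)_{-1})$, where the sign is uniform and independent of $x_n$. Hence $r_n^2\ge D^4/4\ge D^2/(8\sqrt n)$. $\square$

Theorem 3.3 also covers explicit steps along inverse-strongly monotone gradients, throughout the usual range of step sizes.

**Corollary 3.7.** *Let $f_1,\dots,f_N:H\to\mathbb R$ be convex, with $\beta$-Lipschitz gradients and a common minimizer $p$, and put $f=\sum_i\pi_if_i$. Let $\theta=\eta\beta\in(0,2)$ and*

$$x_{n+1}=x_n-\eta\nabla f_{i_{n+1}}(x_n).$$

*There is a constant $c_\theta$, depending only on $\theta$, such that for $n\ge2$,*

$$\mathbb E\sum_i\pi_i\|\nabla f_i(x_n)\|^2\le c_\theta\beta^2D^2\,\frac{(\log n)^2}n,\qquad\mathbb Ef(x_n)-f(p)\le c_\theta\beta D^2\,\frac{(\log n)^3}n.$$

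**Proof.** Fix $i$, and put $\phi=\eta(f_i-f_i(p))$, $T=I-\nabla\phi$, $a=\nabla\phi(x)$ and $b=\nabla\phi(y)$. Lemma 2.2 gives $\|a-b\|^2\le\theta\langle a-b,x-y\rangle$, and hence (H1) with $\nu=2/\theta-1$. It also gives

$$\|a\|^2\le2\theta\phi(x),\qquad\|b\|^2\le2\theta\phi(y),\qquad\|a\|^2\le\theta\langle a,x-p\rangle.$$

By the last inequality and convexity,

$$\|x-p\|^2-\|Tx-p\|^2\ge(2-\theta)\langle a,x-p\rangle\ge(2-\theta)\phi(x). \tag{3.12}$$

Using Lemma 2.2 once more,

$$\begin{aligned}\|Ty-x\|^2-\|y-x\|^2&\le2\phi(x)-2\phi(y)-\tfrac1\theta\|a-b\|^2+\|b\|^2\\&\le2\phi(x)+\tfrac2\theta\langle a,b\rangle-\nu\|b\|^2\\&\le2\phi(x)+\frac{\|a\|^2}{\theta(2-\theta)}\le\frac{6\,\phi(x)}{2-\theta}.\end{aligned}$$

So (H2) holds with $K=6/(2-\theta)^2$, and Theorem 3.3 gives the first estimate.

Put $\Delta_k=\eta(\mathbb Ef(x_k)-f(p))$. By (3.12), $\sum_k\Delta_k\le D^2/(2-\theta)$. For $j\le k$, convexity gives

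$$\mathbb E\|x_{k+1}-x_j\|^2\le\mathbb E\|x_k-x_j\|^2-2(\Delta_k-\Delta_j)+r_k^2.$$

Let $M_l$ be the mean of $\Delta_{n-l+1},\dots,\Delta_n$, and let $\bar r=\max_{n/2\le k\le n}r_k$. For $1\le l\le n/2$, take $j=n-l$ and sum over $j\le k\le n$. This yields

$$l(M_l-M_{l+1})=M_{l+1}-\Delta_{n-l}\le\bar r^2/2.$$

Consequently

$$\Delta_n=M_1\le M_{\lfloor n/2\rfloor+1}+\frac{\bar r^2}2(1+\log n)\le\frac{2D^2}{(2-\theta)n}+\frac{\bar r^2}2(1+\log n).$$

Bounding $\bar r$ by Theorem 3.3 gives the second estimate. $\square$

**Remark 3.8.** (1) Theorem 3.4 also holds for bifunctions on a common domain, as in [11]. Take $F_i(x,y)=D\big(d(y,C_i)-d(x,C_i)\big)$ on the whole space and $\lambda_i=1$. The resolvent agrees with $P_{C_i}$ at every point within distance $D$ of $C_i$, and hence along all trajectories.

(2) For $1\le\theta<2$, apply Theorem 3.4 to $f_i=d(\cdot,C_i)^2/(2\eta)$. It shows that the first estimate of Corollary 3.7 has the optimal order in $n$, and that the second cannot be improved below $(\log n)^2/n$. We do not determine the exact logarithmic factor for general function values.

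(3) The extremal examples depend on $n$, and those of Theorem 3.4 use $n^2$ sets in a space of large dimension. We do not decide whether the logarithms in Theorem 3.3 can be removed when the constant may depend on $N$ and $(\pi_i)$.

## References

[1] A. Attia, M. Schliserman, U. Sherman and T. Koren, Fast last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2507.11274, 2025.

[2] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[3] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, The Mathematics Student, vol. 63, pp. 123–145, 1994.

[4] P.L. Combettes and S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, Journal of Nonlinear and Convex Analysis, vol. 6, pp. 117–136, 2005.

[5] M. Dereziński and X. Dong, Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size, preprint, 2026.

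[6] B. Efron and C. Stein, The jackknife estimate of variance, Annals of Statistics, vol. 9, pp. 586–596, 1981.

[7] I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry and N. Srebro, From continual learning to SGD and back: better rates for continual linear models, arXiv:2504.04579, 2025.

[8] I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro and D. Soudry, Continual learning in linear classification on separable data, International Conference on Machine Learning, 2023; arXiv:2306.03534.

[9] G. Garrigos, D. Cortild, L. Ketels and J. Peypouquet, Last-iterate complexity of SGD for convex and smooth stochastic problems, preprint, 2025.

[10] M. Hardt, B. Recht and Y. Singer, Train faster, generalize better: stability of stochastic gradient descent, International Conference on Machine Learning, 2016.

[11] C. Jaiboon, The hybrid steepest descent method for addressing fixed point problems and system of equilibrium problems, Thai Journal of Mathematics, vol. 8, no. 2, pp. 275–292, 2010.

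[12] S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843, 2022.

[13] I.J. Schoenberg, Metric spaces and positive definite functions, Transactions of the American Mathematical Society, vol. 44, pp. 522–536, 1938.

[14] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, International Conference on Machine Learning, 2013.

[15] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, Journal of Fourier Analysis and Applications, vol. 15, pp. 262–278, 2009.

[16] A.B. Taylor, J.M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, SIAM Journal on Optimization, vol. 27, pp. 1283–1313, 2017.
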